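# From Interval Certificates to L-infinity Distance Nets: The Trade-off Between Size and Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2022a) argued that $\ell_\infty$-distance nets, certified by their output margin, are a better model than conventional networks certified by interval bound propagation (IBP). Their construction uses one neuron per data point, so it does not show that a *small* IBP-certified network can be matched by a *small* $\ell_\infty$-distance net. Consider a feedforward network of size $S$ and any depth, built from negations and efficiently computable monotone Lipschitz operations such as weighted sums, ReLU and max-pooling. Let $\Lambda$ be its layerwise Lipschitz bound divided by its IBP margin at radius $\epsilon$. We prove two results. (i) For every $m$, an $\ell_\infty$-distance net of size $\mathrm{poly}(S,m,1/\epsilon,\log\Lambda)\cdot\Lambda^{O(1/m)}$ certifies the same points at radius $\epsilon/(5m)$. Polynomial size therefore costs only a factor $O(1+\log\Lambda/\log S)$ in radius. (ii) The exponent is optimal in the worst case, for $m$ up to order $\log S/\log\log S$. There are ReLU networks with max-pooling for which every layerwise 1-Lipschitz network needs size $\Lambda^{\Omega(1/m)}$ to certify radius $\epsilon/m$ noticeably above chance. In particular, no polynomial-size conversion always retains a constant fraction of the radius.

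## 1 Introduction

Two inexpensive methods give deterministic certificates against $\ell_\infty$ perturbations. IBP pushes a box through the network and compares the output intervals (Mirman et al., 2018; Gowal et al., 2018). Margin-based certification makes every layer 1-Lipschitz and reads a radius from the output margin. The second method underlies $\ell_\infty$-distance nets and their successors (Zhang et al., 2021; 2022b).

Zhang et al. (2022a) asked whether $\ell_\infty$-distance nets are the better choice. They proved that a two-layer net with one hidden neuron per sample certifies any separated dataset, whereas IBP can fail at the extremal radius (Mirman et al., 2021). This comparison does not concern networks that are much smaller than the data they certify. For such networks the question is one of conversion: given a small network with an interval certificate, how large an $\ell_\infty$-distance net is needed, and how much of the radius survives?

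The difficulty is that IBP does not require a small Lipschitz constant. The ratio $\Lambda$ between the layerwise Lipschitz bound and the certified margin can be exponential in the depth. There are two immediate conversions. Rescaling the layers preserves the size, but guarantees only a radius of order $1/\Lambda$. Tabulating all relevant values of each neuron nearly preserves the radius, but multiplies the size by a power of $\Lambda$.

We show that both losses can be avoided at once. Giving up a factor $O(m)$ in radius reduces the overhead to $\Lambda^{O(1/m)}$ (Theorem 3.1). Thus **an exponentially large Lipschitz constant costs only its logarithm**. The theorem holds at any depth, for all efficient monotone Lipschitz operations, and with no assumption on the data.

We then prove a lower bound of $\Lambda^{\Omega(1/m)}$ on constructed tasks, for $m$ up to order $\log S/\log\log S$ (Theorem 4.1). It applies to all networks assembled from binary 1-Lipschitz operations, including GroupSort networks and SortNet. Its main tool turns any monotone circuit lower bound into a gap in certified radius that grows with $m$.

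Both theorems concern the existence of networks. We make no claim about training, and we do not optimize the degrees of the polynomials.

## 2 Preliminary

Inputs lie in $[0,1]^d$ and labels in $[K]$. An $\ell_\infty$-distance net is a layered network with neurons $\|x-w\|_\infty+b$. Its size is its number of weights.

**Definition 2.1.** A *normalized network* is an acyclic graph of units, $K$ of which are outputs. Each unit is an input coordinate, a constant, or a function of at most two earlier units that is 1-Lipschitz for the $\ell_\infty$-norm. The size is the number of units. A normalized network $g$ *margin-certifies* $(x,y)$ at radius $\rho$ if $g_y(x)-g_j(x)>2\rho$ for all $j\ne y$.

Affine maps of $\infty$-norm at most one, sorting and $\ell_\infty$-distance neurons all decompose into polynomially many such units.

**Definition 2.2.** An *interval network* of size $S$ is a normalized network in which each operation is either negation or an efficient nondecreasing function $\phi$. Here *efficient* means the following. For all reals $c,c'$ and every $b$, a Boolean circuit of size $(S+b)^{O(1)}$ computes $\phi(c+u,c'+w)-\phi(c,c')$ within $2^{-b}$ on $b$-bit numbers $u,w\in[0,1]$. This exponent is fixed throughout.

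IBP starts from the box $[x-\epsilon,x+\epsilon]\cap[0,1]^d$. It applies each nondecreasing operation to the lower and the upper endpoints, and each negation reflects an interval. Let $[l_j,u_j]$ be the output intervals. The pair $(x,y)$ is *$(\epsilon,\Lambda)$-certified* if
$$l_y-u_j\ge 1/\Lambda\qquad\text{for all }j\ne y .$$

Normalization is no restriction, because IBP is unchanged when units are rescaled by positive factors. If a network has layerwise Lipschitz bound $L$ and IBP margin $\gamma$, dividing each unit by its Lipschitz bound gives $\Lambda=L/\gamma$. The definition thus covers affine layers with arbitrary real weights, ReLU, sigmoid, pooling and sorting. It also covers $\ell_p$-distance neurons, since IBP is exact on $|z|=\max(z,-z,0)$.

A *monotone circuit* is a Boolean circuit with binary AND and OR gates and constants.

## 3 Expressive Power of $\ell_\infty$-distance Nets Relative to IBP

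**Theorem 3.1.** *Let $f$ be an interval network of size $S$. Let $0<\epsilon\le 1/2$ and $\Lambda\ge2$, and let $m\ge1$ be an integer. There is an $\ell_\infty$-distance net of size*
$$\left(\frac{Sm\log(2\Lambda)}{\epsilon}\right)^{O(1)}\Lambda^{O(1/m)}$$
*that margin-certifies, at radius $\epsilon/(5m)$, every pair $(x,y)$ that is $(\epsilon,\Lambda)$-certified by $f$.*

*Proof sketch.* Give Alice and Bob certified points of different classes. A small net exists if they can find a coordinate where the points are far apart while remembering only a few shared bits at a time.

They run IBP at $2m$ decreasing radii, owned alternately by Alice and Bob. Unless a far coordinate exists, their lower bounds $h^0,h^1,\dots$ for each unit interlace. The owner of $h^s$ lowers it by a small fraction $\eta$ of $h^s-h^{s-2}$ and rounds it at that scale. The other player knows $h^{s-1}\in[h^{s-2},h^s]$, and can therefore recover the rounded number from a short residue. If the recovery fails, a wrong digit can be traced back to an earlier unit.

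Rounding lets an error pass from level $s-2$ to level $s$, but multiplies it by $\eta$. The error at Alice's last level is thus about $(S\eta)^m$, and $1/\eta\approx S\Lambda^{1/m}$ suffices. Appendix A gives the full proof. ∎

Taking $m=\lceil\log\Lambda/\log S\rceil$ gives the following.

**Corollary 3.2.** *Under the same assumptions, radius $\Omega\big(\epsilon/(1+\log\Lambda/\log S)\big)$ is attained with size $(S\log(2\Lambda)/\epsilon)^{O(1)}$.*

We note two consequences. First, suppose that a network has $D$ layers, each with Lipschitz constant $S^{O(1)}$, and has IBP margin $S^{-O(1)}$. A polynomial-size conversion then loses only $O(D)$ in radius, although the Lipschitz bound may be $S^{\Theta(D)}$.

Second, consider the $\ell_p$-relaxation of Zhang et al. (2022a), for integer $p$. With $D$ layers and width $n\ge d$, its Lipschitz bound is $n^{D/p}$. Suppose that IBP certifies it at radius $\epsilon$ with margin $\gamma\le1$. Then an $\ell_\infty$-distance net of size $\mathrm{poly}(n,D,p,1/\epsilon,1/\gamma)$ certifies the same points at radius $\epsilon/(5\lceil D/p\rceil)$.

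## 4 Investigating the Cost of Conversion

We now show that the exponent $1/m$ cannot be improved, even with other Lipschitz architectures.

**Theorem 4.1.** *There are constants $c,C>0$ with the following property. Let $m\ge1$ and $Cm\le k\le r$ be integers, and put $S=r^{27m}$ and $\Lambda=r^{32km}$. There is a balanced, finitely supported distribution with two classes such that:*

1. *An interval network of size at most $S$, using only affine maps, ReLU and max-pooling, $(1/4,\Lambda)$-certifies every point of the support.*
2. *Every normalized network of size at most $\Lambda^{c/m}$ has margin-certified accuracy at most $1/2+r^{-k/10}$ at radius $1/(4m)$.*

Here $\log\Lambda/\log S=\Theta(k)$ and $\Lambda^{c/m}=S^{\Theta(k/m)}$. Taking $k$ to be a large multiple of $m$ shows that Corollary 3.2 is tight on these tasks.

**Corollary 4.2.** *For every constant $a$, there are infinitely many such tasks on which conversion to a normalized network of size $S^a$ must lose a factor $\Omega_a(\log\Lambda/\log S)$ in radius. With $r=k$, this factor is $\Omega_a(\log S/\log\log S)$.*

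### 4.1 A Circuit Lower Bound and Its Limitation

We start from a function whose monotone circuit complexity is a power of its Lipschitz bound.

**Proposition 4.3.** *Let $4\le k\le r$ with $r$ sufficiently large. There are $n\le r^{26}$, sets $\mathcal A,\mathcal B\subseteq\{0,1\}^n$, and a nondecreasing $F:[0,1]^n\to[0,1]$ with $F=1$ on $\mathcal A$ and $F=0$ on $\mathcal B$, such that:*

1. *$F$ is computed by $O(n)$ minima, maxima and affine operations with nonnegative weights, with layerwise Lipschitz bound at most $r^{31k}$.*
2. *No monotone circuit of size at most $r^k$ accepts $\mathcal A$ and rejects $\mathcal B$.*

The proof is in Appendix C. One can turn this into a dataset by sending $\alpha\in\mathcal A$ to $1+2\alpha$ and $\beta\in\mathcal B$ to $2\beta$. Coordinates with $\alpha_i>\beta_i$ then differ by three, and all others differ by one. The triangle inequality prevents a coordinatewise encoding of this kind from improving the ratio three. So Proposition 4.3 alone leaves open a polynomial conversion with a constant loss in radius.

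### 4.2 Amplifying the Gap

Let $\alpha,\beta$ be random vectors in $\{0,1\}^n$, with $n\ge2$. Set $X_0=1$ and $Y_0=0$. Define $X_t,Y_t\in\mathbb Z^{n^t}$ by their $n$ blocks:
$$(X_t)_i=X_{t-1}^{(i)}+2\alpha_i,\qquad (Y_t)_i=\begin{cases}Y_{t-1}^{(i)}&\text{if }\beta_i=0,\\ X_{t-1}^{(i)}+1&\text{if }\beta_i=1.\end{cases}\tag{1}$$
All copies are independent, and a scalar is added to every coordinate of its block. For integer vectors $x,y$ and $j\in\{0,\dots,2m+1\}$, define Boolean encodings
$$A(x)_{i,j}=\mathbb I(x_i=j),\qquad B(y)_{i,j}=\mathbb I(|y_i-j|\le1).$$

**Lemma 4.4.** *Suppose that every monotone circuit $C$ of size at most $s$ satisfies $\mathbb E\,C(\alpha)-\mathbb E\,C(\beta)\le\theta$. Then every such circuit satisfies*
$$\mathbb E\,C(A(X_m))-\mathbb E\,C(B(Y_m))\le n^m\theta .$$

*Proof.* Let $\theta_t$ be the largest advantage at stage $t$. Since $A(1)\le B(0)$, we have $\theta_0=0$.

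Condition on the inner copies $X^{(i)}=X_{t-1}^{(i)}$. Put $\varphi_i(0)=A(X^{(i)})$ and $\varphi_i(1)=B(X^{(i)}+1)$. Coordinatewise,
$$\varphi_i(0)\le\varphi_i(1),\qquad A(X^{(i)}+2\alpha_i)\le\varphi_i(\alpha_i).$$
By the second inequality, replacing $A(X_t)$ with $(\varphi_i(\alpha_i))_i$ cannot lower the output. By the first, each bit of $\varphi_i(\alpha_i)$ is a constant or equals $\alpha_i$. Replacing $\alpha$ with $\beta$ therefore lowers the expectation by at most $\theta$.

Now condition on $\beta$ instead. In each block with $\beta_i=0$, replace $A(X^{(i)})$ with $B(Y_{t-1}^{(i)})$, one block at a time. By independence, each replacement costs at most $\theta_{t-1}$. The result is $B(Y_t)$. Hence $\theta_t\le\theta+n\theta_{t-1}$, which gives the claim. ∎

So small circuits cannot tell that $X_m$ and $Y_m$ are more than one unit apart. The $m$-fold composition of $F$, however, certifies that they are $2m+1$ units apart. Appendix B deduces Theorem 4.1 from these two facts.

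## 5 Related Work

**Lipschitz networks.** Anil et al. (2019) and Zhang et al. (2021) proved universal approximation for Lipschitz architectures. Zhang et al. (2022b) related these architectures to Boolean circuits. Our realization of maxima by $\ell_\infty$-distance neurons comes from Zhang et al. (2022a; 2022b).

**Expressiveness of IBP.** Baader et al. (2020) and Wang et al. (2022) proved universal approximation with interval certificates. Mirman et al. (2021) and Baader et al. (2024) showed that exact bounds can be impossible. These works do not bound the cost of converting a given network.

**Large numbers in monotone computation.** IBP is a monotone real circuit in the sense of Pudlák (1997). Rosenbloom (1997) separated real from Boolean circuits using gates that are hard to compute. De Rezende et al. (2020) gave an explicit separation for formulas. Beimel and Weinreb (2006) simulated one weighted threshold by a small monotone circuit, using short windows of digits. Theorem 3.1 also uses such windows. Its new ingredient is the damped rounding across interlaced radii.

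**Proof techniques.** Lemma A.1 is the known correspondence between protocols and circuits (Karchmer and Wigderson, 1990; Razborov, 1995; Sokolov, 2017). The encoding with ratio three goes back to Indyk (2001). The minimax step is the usual argument for hard-core distributions (Impagliazzo, 1995). Appendix C adapts the lifting method of Garg et al. (2018), with the partition of Göös et al. (2017) and a version of the full-range lemma of Lovett et al. (2022). Its pointer problem is inspired by coloured local search (Thapen, 2016).

## 6 Conclusion

For feedforward networks of efficient monotone Lipschitz operations, an interval certificate can be converted into a margin certificate at $\Omega(1/m)$ of the radius with overhead $\Lambda^{O(1/m)}$. For $m$ up to order $\log S/\log\log S$, no normalized architecture achieves a better order of exponent in the worst case. In this sense $\ell_\infty$-distance nets are an optimal target for conversion.

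One range remains open. When $\log\Lambda$ is polynomial in $S$, our upper bound on the radius lost at polynomial size is polynomial, while our lower bound is only $\log S/\log\log S$.

## A Proof of Theorem 3.1

### A.1 From Protocols to Circuits

Alice holds $x\in X$ and Bob holds $x'\in Y$, where $X$ and $Y$ are nonempty. Fix $\theta_0<\theta_1$. A function $h$ on $X\sqcup Y$ *separates* $(x,x')$ if $h(x)\ge\theta_1$ and $h(x')\le\theta_0$. Fix also a family of functions, called *leaves*.

A *system with $N$ states and cost $c$* is an ordered list of $N$ subsets of $X\times Y$, the last of which is $X\times Y$. Each state has two deterministic protocols of at most $c$ bits. The *test* decides membership in the state. The *move*, given a pair in the state, names either a leaf that separates the pair or an earlier state that contains it.

**Lemma A.1.** *Such a system yields a circuit of $O(8^cN)$ binary min and max gates over the leaves that separates every pair.*

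*Proof.* The test partitions a state into at most $2^c$ rectangles. For the last state we use the empty test. We build a gate separating each of these rectangles, by induction along the list.

On a given rectangle, run the move and then the test of the state it names, if it names one. Omit empty branches. The resulting tree has $O(4^c)$ nodes, and each final rectangle is separated by a leaf or by a gate already built. Work back to the root, taking a maximum where Alice speaks and a minimum where Bob speaks. Each operation separates the union of the two rectangles below it. ∎

We also use a standard device. Suppose that each player can form a string after a short exchange, and that a Boolean circuit takes different values on the two strings. Introduce a state for each gate, containing the pairs on which that gate differs. The players can always move to an input of the gate that also differs. They eventually reach a position where the strings differ. We call this *tracing* the circuit.

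### A.2 The Chain Lemma

**Lemma A.2.** *Let $F$ be a circuit of size $S$ on $[0,1]^n$ with efficient, nondecreasing, 1-Lipschitz gates, and let $0<\gamma<1$. Alice holds $\xi^0\le\xi^2\le\dots\le\xi^{2m-2}$ with $F(\xi^0)\ge\gamma$. Bob holds $\xi^1\le\xi^3\le\dots\le\xi^{2m-1}$ with $F(\xi^{2m-1})\le0$. All entries lie in $\{0,1/q,\dots,1\}$. Then there is a system that ends by finding $s,i$ with $\xi_i^s>\xi_i^{s+1}$, and it satisfies*
$$8^cN\le (Smq\log(4/\gamma))^{O(1)}\gamma^{-O(1/m)}.$$

*Proof.* Number the gates $1,\dots,S$ in topological order, with the output last. We may assume $S\ge2$. Alice owns the even levels $s$ and Bob owns the odd levels. Let $M$ be the least power of two above $12S/\gamma$, and put
$$Q=\lceil(2/\gamma)^{1/m}\rceil,\qquad H=2mSQ,\qquad \eta_s=\frac{2m-s}{H}\quad(0\le s\le2m).$$

**Step 1: integer gates.** Subtract from each gate its value at the zero input. Each gate function $\phi$ now maps $[0,1]^2$ into $[0,1]$. The hypotheses become $F(\xi^0)\ge\tau+\gamma$ and $F(\xi^{2m-1})\le\tau$ for a constant $\tau$.

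For $a,b\in\{0,\dots,M\}$, let $\psi(a,b)$ approximate $M\phi(a/M,b/M)$ within $1/(2M)$. Then $\psi(a,b)+(a+b)/M$ is nondecreasing on this grid, and so is
$$\hat\phi(a,b)=\max\{0,\lfloor\psi(a,b)+(a+b)/M\rfloor-3\}.$$
This function has a Boolean circuit of size $(S+\log M)^{O(1)}$, and
$$M\phi(a/M,b/M)-5\le\hat\phi(a,b)\le M\phi(a/M,b/M).\tag{2}$$

**Step 2: damped rounding.** The owner of level $s$ computes an integer $g_v^s$ for every gate $v$. If $v$ reads input $i$, set $g_v^s=\lfloor M\xi_i^s\rfloor$. If $v$ has children $u,w$, set
$$h_v^s=\hat\phi_v(g_u^s,g_w^s),\qquad h_v^{-2}=h_v^{-1}=0,\qquad D=h_v^s-h_v^{s-2}.$$
Let $2^e$ be the largest power of two not exceeding $\lfloor D/H\rfloor+1$. Define $g_v^s$ as the largest multiple of $2^e$ in
$$\big[\lfloor h_v^s-\eta_sD\rfloor,\ \lfloor h_v^s-\eta_{s+1}D\rfloor\big].\tag{3}$$
When $D\ge0$, this interval contains at least $\lfloor D/H\rfloor+1$ integers, so the multiple exists. Moreover,
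$$h_v^{s-2}\le g_v^s\le h_v^s,\qquad D<2H2^e.\tag{4}$$
For $s\ge2$, (4) gives $g_v^{s-2}\le g_v^s$. Induction on $v$ therefore shows that $D\ge0$ always.

**Step 3: accuracy.** By (2) and (4), $g_v^s$ is at most $M$ times the exact value of $v$ on $\xi^s$. In particular, $g_S^{2m-1}\le M\tau$.

Let $f_v$ be $M$ times the exact value of $v$ on $\xi^0$. We claim that
$$g_v^{2j}\ge f_v-6v-M(v\eta_0)^{j+1}\qquad(0\le j<m).\tag{5}$$
This is clear for inputs. For other gates, induction, the Lipschitz property and (2) give
$$h_v^{2j}\ge f_v-(6v-1)-M((v-1)\eta_0)^{j+1}.$$
This inequality also holds for $j=-1$, because $f_v\le M$. By (3),
$$g_v^{2j}\ge(1-\eta_{2j})h_v^{2j}+\eta_{2j}h_v^{2j-2}-1.$$
Now (5) follows from $\eta_{2j}\le\eta_0$ and $(v-1)^{j+1}+(v-1)^j\le v^{j+1}$. Since $(S\eta_0)^m=Q^{-m}\le\gamma/2$ and $6S<M\gamma/2$, we obtain
$$g_S^{2m-2}>M\tau\ge g_S^{2m-1}.\tag{6}$$

**Step 4: copies from short messages.** The player who does not own level $s$ forms a *copy* $\tilde g_v^s$ as follows.

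For an input gate, the owner's message is $\xi_i^s$, which determines $g_v^s$. For any other gate, the message consists of $e$ and the residue of $g_v^s/2^e$ modulo $4H$. The receiver decodes it as the unique matching multiple of $2^e$ in
$$[h_v^{s-1}-2H2^e,\ h_v^{s-1}+2H2^e).$$
In both cases the receiver then clips the decoded number to $[0,g_v^{s+1}]$, where $g_v^{2m}=M$. A message has $O(\log(Hq)+\log\log M)$ bits.

We need one arithmetic fact about these rules.

$(*)$ *Suppose that $g^s$, its message and $g^{s+1}$ are computed from integers $0\le h^{s-2}\le h^{s-1}\le h^s\le h^{s+1}\le M$. Then the copy equals $g^s$.* At the last level, omit $h^{s+1}$.

Indeed, (4) gives $|g^s-h^{s-1}|<2H2^e$, so decoding is correct. Clipping does nothing at the last level. It also does nothing at the other levels, because (3) gives
$$g^s\le\lfloor(1-\eta_{s+1})h^s+\eta_{s+1}h^{s-2}\rfloor\le\lfloor(1-\eta_{s+1})h^{s+1}+\eta_{s+1}h^{s-1}\rfloor\le g^{s+1}.$$

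**Step 5: the system.** The state $(v,s,j)$ contains the pairs for which binary digit $j$ differs between $g_v^s$ and $\tilde g_v^s$. Testing it takes one message and two bits.

By (6) and clipping, the comparison with $M\tau$ distinguishes $g_S^{2m-2}$ from its copy. Tracing this comparison takes every pair to a state $(S,2m-2,j)$.

Consider a pair in state $(v,s,j)$. If $v$ reads input $i$, then clipping changed the copy. Hence $\xi_i^s>\xi_i^{s+1}$, and we are done.

Otherwise, let $u,w$ be the children of $v$. Each player forms a *view* of the numbers $g_u^t,g_w^t$ at the existing levels $t\in[s-2,s+1]$. A view contains true values at the player's own levels and copies at the other levels. This takes at most eight messages. The players report whether their views are nondecreasing in $t$ for both children. There are three cases.

1. *Some view decreases from level $t$ to level $t+1$.* By clipping, the view of the owner of $t+1$ does not decrease there. This comparison distinguishes the views.
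2. *Both views are nondecreasing, but they give different messages for $g_v^s$ when Steps 2 and 4 are applied to them.* The players exchange these messages and find a bit that distinguishes the views.
3. *Both views are nondecreasing and give the same message.* The receiver's $h_v^{s-1}$ and $g_v^{s+1}$ depend only on the true entries of the receiver's view. By $(*)$, the value of $g_v^s$ computed from that view is exactly $\tilde g_v^s$. The owner's view gives the true $g_v^s$. So digit $j$ of this value distinguishes the views.

In each case a Boolean circuit of size $(S+\log M+\log H)^{O(1)}$ distinguishes the views. Tracing it leads to a state $(u,t,j')$ or $(w,t,j')$.

Order the states by $v$, placing the tracing states for $v$ just before the states $(v,s,j)$. Put the states of the initial comparison at the end. There are $m(S+\log M+\log H)^{O(1)}$ states. Every test and move uses $O(1)$ messages and state names, which gives the stated bound. ∎

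### A.3 Completing the Proof

Write IBP in the variables $l_v$ and $-u_v$, with input $(l,1-u)\in[0,1]^{2d}$. A negation exchanges these two variables. Every other operation gives two efficient, nondecreasing, 1-Lipschitz gates. So, for each class $y$,
$$F_y=\min_{j\ne y}\,(l_y-u_j)/2$$
is a circuit of size $O(S)$ of the kind required by Lemma A.2.

Give Alice a point $x$ that is $(\epsilon,\Lambda)$-certified with label $y$, and give Bob a point $x'$ certified with another label. Put
$$q=\lceil2m/\epsilon\rceil,\qquad z(x)=(x,1-x),\qquad Z=\lfloor qz(x)\rfloor,\qquad Z'=\lfloor qz(x')\rfloor.$$
For even $s$, let $\xi^s=(Z-(2m-1-s))_+/q$. For odd $s$, use the same formula with $Z'$.

We have $\xi^0\ge(z(x)-\epsilon)_+$, which encodes Alice's box, so $F_y(\xi^0)\ge1/(2\Lambda)$. We also have $\xi^{2m-1}\le z(x')$, which encodes the point $x'$, so $F_y(\xi^{2m-1})<0$. Lemma A.2 therefore applies with $\gamma=1/(2\Lambda)$.

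Its output satisfies $|Z_i-Z'_i|\ge2$. Put $\rho=1/(2q)$. If $Z_i>Z_i'$, the function $z_i-(Z_i-\frac12)/q$ is at least $\rho$ at $x$ and at most $-\rho$ at $x'$. Otherwise $(Z_i'-\frac12)/q-z_i$ has this property. We use these $O(dq)$ functions as leaves.

Lemma A.1 gives a min–max circuit $g_y$ of the stated size. It is at least $\rho$ on all certified points of class $y$, and at most $-\rho$ on all other certified points. If one of these two sets is empty, use $x_1-2$ or $x_1+1$ instead. Every certified pair now has margin at least $2\rho$, and
$$\rho>\frac{\epsilon}{4m+2\epsilon}\ge\frac{\epsilon}{5m}.$$

It remains to realize these circuits. Choose a nonempty index set $I$ and signs $\sigma_i$. Consider the neuron with weights $-\sigma_iC$ on $I$, zero weights elsewhere, and bias $b-C$. On a bounded domain and for large $C$, it computes $b+\max_{i\in I}\sigma_ix_i$. This provides copying, shifts, negation and maxima, and hence minima in two layers. Computing one gate at a time while copying earlier values forward gives an $\ell_\infty$-distance net with polynomial overhead. ∎

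## B Proof of Theorem 4.1

Take $F,\mathcal A,\mathcal B$ from Proposition 4.3, and put $s=r^{k/5}$.

**The distribution.** We claim that there are distributions on $\mathcal A$ and $\mathcal B$ satisfying the hypothesis of Lemma 4.4 with $\theta=1/s$. Otherwise the minimax theorem gives a random monotone circuit $C$ of size at most $s$ such that
$$\mathbb E\,C(\alpha)-\mathbb E\,C(\beta)>1/s\qquad\text{for all }(\alpha,\beta)\in\mathcal A\times\mathcal B.$$
By Hoeffding's inequality, some sample of $O(ns^2)$ circuits approximates this expectation within $1/(2s)$ on all $2^n$ inputs. A threshold of the sampled circuits then separates $\mathcal A$ from $\mathcal B$. Implemented by a sorting network, it has size $O(n^2s^4)<r^k$ when $k$ is large. This contradicts Proposition 4.3.

Use these distributions in (1). Class 1 is $X_m/(2m+1)$ and class 2 is $Y_m/(2m+1)$. Both lie in $[0,1]^{n^m}$.

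**Part 1.** Let $F^{\circ t}$ be the $t$-fold block composition of $F$. Monotonicity and induction on (1) give
$$F^{\circ t}\big(\mathbb I(X_t=2t+1)\big)=1,\qquad F^{\circ t}\big(\mathbb I(Y_t\ge1)\big)=0,$$
where the indicators are taken coordinatewise.

Clip each $2x_i-\frac12$ to $[0,1]$ and apply $F^{\circ m}$. This is the first output, and the second output is the constant $1/2$. All operations are nondecreasing, so IBP evaluates them at the two extreme corners of the box.

At radius $1/4$, a coordinate equal to one has lower bound one after clipping, and a coordinate equal to zero has upper bound zero. The IBP margin is therefore $1/2$ on both classes. The Lipschitz bound is at most $2r^{31km}$, and the size is $O(n^m)$. Normalizing proves Part 1.

**Part 2.** Let $g$ be a normalized network of size $S'$, and append the unit $(g_1-g_2)/2$. Let $X$ and $Y$ be the points of the two classes that $g$ certifies at radius $1/(4m)$. We may assume that both are nonempty. On every pair in $X\times Y$, the last unit differs by more than $1/(2m)$.

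Each unit ranges over an interval of length at most one. Let $\bar g_v$ be the value of the $v$-th unit, rounded down to a multiple of
$$\delta=\frac1{2m(2m+1)(2S'+3)}.$$
Let state $v$ contain the pairs with
$$|\bar g_v(x)-\bar g_v(x')|>\frac1{2m+1}+2v\delta .$$
The last state contains every pair. Rounding changes a difference by less than $\delta$. So, by the Lipschitz property, a pair in the state of a non-input unit also lies in the state of one of its children. Tests and moves cost $O(\log(mS'))$ bits.

At an input, the unscaled integer coordinates differ by at least two. Alice's value then names a variable that is one in her encoding $A$ and zero in Bob's encoding $B$.

Lemma A.1 gives a monotone circuit of size $(mS')^{O(1)}$ that separates the encodings of $X$ and $Y$. For $S'\le\Lambda^{c/m}=r^{32ck}$, this size is at most $s$ if $c$ is small and $C$ is large. By Lemma 4.4, the certified accuracies of the two classes sum to at most
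$$1+n^m/s\le1+r^{26m-k/5}\le1+r^{-k/10}.\qquad∎$$

## C Proof of Proposition 4.3

### C.1 The Function

Put $W=r^2$, $N=r^{10}$ and $\ell=\lceil30k\log_2r\rceil$, so that $\ell<W$. Let $V$ consist of a root $o$ and of $W$ vertices in each of the layers $1,\dots,k$. Vertices in layer $k$ are *terminal*.

Let $\Omega$ be the set of integer vectors $a$ with $a_o=0$ and $0\le a_v<2^{\ell-2(k-t)}$ for $v$ in layer $t$. Digit $i\ge1$ of a number has weight $2^{i-1}$.

Alice holds $(p,a)\in[N]^V\times\Omega$. Bob holds $b\in\Omega$ and a table $T:V\times[N]\to\{0,\dots,W\}$. At a nonterminal vertex, a symbol $j\ge1$ *points to* the $j$-th vertex of the next layer. The symbol zero is *null*, except at the root, where it is read as one.

Each Boolean variable has two conditions. Alice's vector $\alpha$ has a one exactly when her condition holds. Bob's vector $\beta$ has a zero exactly when his condition holds. The sets $\mathcal A$ and $\mathcal B$ consist of all these vectors. In the first two rows below, $u$ lies in the layer after $v$. In the last two, $v$ is terminal and $j=T(v,\pi)$.

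| Variable | Alice's condition | Bob's condition |
|---|---|---|
| $P_{v\pi u\pi'}$ | $p_v=\pi$ and $p_u=\pi'$ | $T(v,\pi)$ points to $u$, and $T(u,\pi')=0$ |
| $D_{v\pi ui}$, $i\le\ell+1$ | $p_v=\pi$, and digit $i$ of $2^\ell+a_v-a_u$ is 1 | $T(v,\pi)$ points to $u$, and digit $i$ of $2^\ell+b_v-b_u$ is 0 |
| $E_{v\pi i}$, $i\le\ell$ | $p_v=\pi$, and digit $i$ of $a_v$ is 1 | $i=j$, or else $i>j\ge1$ and digit $i$ of $b_v$ is 0 |
| $Z_{v\pi}$ | $p_v=\pi$ | $j\ge1$, and digit $j$ of $b_v$ is 0 |

There are $n=O(r^{25})$ variables. For terminal $v$, define
$$G_{v\pi}=\sum_i2^{i-1}E_{v\pi i}-2^\ell(1-Z_{v\pi}).$$
For the other vertices, define
$$G_{v\pi}=\min_u\Big[\sum_i2^{i-1}D_{v\pi ui}-2^\ell+\max_{\pi'}\big(G_{u\pi'}-(k+1)2^\ell(1-P_{v\pi u\pi'})\big)\Big].$$
Let $F$ be $1+\max_\pi G_{o\pi}$, clipped to $[0,1]$.

On Alice's vector, choosing $\pi'=p_u$ shows by backward induction that $G_{vp_v}\ge a_v$. Hence $F=1$.

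On Bob's vector, we claim that $G_{v\pi}\le b_v-1$ whenever $T(v,\pi)$ is not null. Suppose first that $v$ is terminal. If $Z_{v\pi}=0$, then $G_{v\pi}\le-1$. Otherwise the sum agrees with $b_v$ above digit $j$, and has a zero at digit $j$ where $b_v$ has a one.

For nonterminal $v$, take the vertex $u$ to which $T(v,\pi)$ points. The terms before the maximum equal $b_v-b_u$. Every non-null $\pi'$ contributes at most $b_u-1$ by induction. Every null $\pi'$ contributes at most $-1$, because $G_{u\pi'}\le k2^\ell$. This proves the claim, and hence $F=0$.

Lipschitz bounds add at sums and are maximized at min and max gates. Each layer adds $O(k2^\ell)$, so the total is $O(k^22^\ell)\le r^{31k}$. This proves Part 1.

### C.2 Extending Partial Answers

Put $\eta=\exp(-r^{3/2})$. Let $\sigma$ assign symbols to some vertices. Its nonzero symbols at nonterminal vertices define directed edges. A vertex is *active* if it is the root, has a nonzero symbol, or is the head of an edge. A pair $(a,b)\in\Omega^2$ is *consistent* with $\sigma$ if:

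- **(C1)** No active vertex has symbol zero.
- **(C2)** $a_v-b_v=a_u-b_u$ on every edge $v\to u$.
- **(C3)** $a_v\le b_v$ at every active vertex.
- **(C4)** If $v$ is terminal and $\sigma(v)=j\ge1$, then $j$ is the highest digit where $a_v$ and $b_v$ differ.

Consistency is preserved when $\sigma$ is restricted.

**Lemma C.1.** *For any family of at most $r^{17k}$ rectangles in $\Omega^2$, there is a nonempty $\Gamma\subseteq\Omega$ with the following property. Let $R$ be in the family, and let $\sigma$ assign fewer than $k$ vertices. If a pair in $R\cap\Gamma^2$ is consistent with $\sigma$, then for every unassigned $v$, some extension of $\sigma$ to $v$ is consistent with a pair in $R\cap\Gamma^2$.*

*Proof.* Start with $\Gamma=\Omega$ and apply two deletion rules until neither applies.

*Rule 1.* Take one side of a rectangle, a set $U$ of at most $2k$ vertices, and a fiber of $\Omega$ obtained by fixing the coordinates in $U$. If the surviving points of that side have positive density below $\eta$ in the fiber, delete them from the fiber.

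Each choice is used at most once. So this rule deletes density at most $2r^{17k}r^{7k}\eta=o(1)$.

*Rule 2.* Take a rectangle $R_1\times R_2$, an assignment $\sigma$ of fewer than $k$ vertices, and an unassigned active terminal $v$. Each component of the active graph has exactly one sink, since out-degrees are at most one. Let $J$ be the component of $v$. It has at most $k$ vertices. It excludes the root, because a path from $o$ to $v$ needs $k$ edges.

Choose $j_w\in\{0,\dots,\ell\}$ for every other sink $w$. The *key* of a vector $c\in\Omega$ consists of its differences along all edges and the numbers $\lfloor c_w/2^{j_w}\rfloor$. Let $R_1'\subseteq R_1$ require digit $j_w$ at $w$ to be zero whenever $j_w>0$. Let $R_2'\subseteq R_2$ require these digits to be one.

For a fixed key, project the surviving points of $R_1'$ and of $R_2'$ with that key to coordinate $v$. If the two projections share exactly one value, delete all points with that key and that value.

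After this deletion the two projections remain disjoint. So, for fixed $R,\sigma,v,(j_w)$, each key is used at most once. The key is constant on lines in direction $\mathbf 1_J$, and hence at most one point per line is deleted. The lowest point of each line in $\Omega$ has a zero coordinate in $J$. The deleted density is therefore at most $k2^{2k-\ell}$. There are at most $r^{17k}\cdot r^{6k}\cdot r^2\cdot r^{4k}\le r^{28k}$ choices of $R,\sigma,v,(j_w)$, so the total is $o(1)$. Thus $\Gamma$ is nonempty.

Now let $(a,b)\in R\cap\Gamma^2$ be consistent with $\sigma$. There are three cases.

*The vertex $v$ is inactive.* Assign it zero.

*The vertex $v$ is active and nonterminal.* Let $U$ be the set of assigned or active vertices. By Rule 1, the surviving parts of the two sides have density at least $\eta$ in their fibers through $a$ and $b$. Each part has at most $\ln(1/\eta)/\ln(4/3)<4r^{3/2}$ free coordinates on which its projection has density below $3/4$. Choose $u\notin U$ in the next layer on which both projections have density at least $3/4$.

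The number $|a_v-b_v|$ is at most a quarter of the range of $u$. So the projections still meet after one is shifted by $a_v-b_v$. This gives a pair $(a',b')\in R\cap\Gamma^2$ that agrees with $(a,b)$ on $U$ and has $a'_u-b'_u=a_v-b_v$. Let $v$ point to $u$.

*The vertex $v$ is active and terminal.* If $a_v<b_v$, assign their highest differing digit. Suppose that $a_v=b_v$. At each other sink $w$, let $j_w$ be the highest digit where $a_w$ and $b_w$ differ, or zero if they are equal. Then $a\in R_1'$ and $b\in R_2'$ have the same key, and the two projections share the value $a_v$.

By Rule 2 they share a second value. We can therefore choose surviving $a'\in R_1'$ and $b'\in R_2'$ with this key and with $a'_v<b'_v$. The common key gives (C2), and so (C3) holds on $J$. The key and the prescribed digits give (C3) and (C4) on the other components. Assign to $v$ the highest digit where $a'_v$ and $b'_v$ differ. ∎

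### C.3 Spread Sets Have Full Range

Call a nonempty $\mathcal P\subseteq[N]^V$ *$\lambda$-spread with core $\tau\in[N]^I$* if two conditions hold. All its members agree with $\tau$ on $I$. For every nonempty $J\subseteq V\setminus I$, every value on $J$ has frequency at most $\lambda r^{-8|J|}$ in $\mathcal P$.

**Lemma C.2.** *Let $\mathcal P$ be 4-spread with a core on $I\ne V$, and let $\mathcal T$ be a set of tables of density at least $\eta/2$. Then for some $p\in\mathcal P$, the vector $(T(v,p_v))_{v\notin I}$ takes every possible value as $T$ ranges over $\mathcal T$.*

*Proof.* Otherwise each $p$ has a missing pattern. A uniform table then matches none of these patterns with probability at least $\eta/2$.

This probability does not decrease if all symbols required at one table entry are changed to zero. To see this, condition on the other entries. Whenever this entry matters, at least one symbol was forbidden before the change, and exactly one is forbidden afterwards. So we may assume that all the patterns are zero.

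We use Janson's inequality (Janson, 1990). For events that are conjunctions of independent bits, the probability that none occurs is at most $\exp(-\mu^2/(2\Delta))$. Here $\mu$ is the sum of their probabilities. The quantity $\Delta$ sums the joint probabilities over ordered pairs of events that share a bit, including equal pairs. Spreadness gives
$$\frac{\Delta}{\mu^2}\le\sum_{\emptyset\ne J\subseteq V\setminus I}4\big((W+1)r^{-8}\big)^{|J|}=O(r^{-3}).$$
The probability is thus $\exp(-\Omega(r^3))<\eta/2$, a contradiction. ∎

### C.4 The Circuit Lower Bound

Suppose that a monotone circuit with at most $r^k$ gates, counting inputs, accepts $\mathcal A$ and rejects $\mathcal B$.

**Alice's pieces.** Fix $a$ and process the gates in topological order. At gate $w$, take the set of all $p$, not discarded earlier, for which $w$ accepts $(p,a)$. While this set has density at least $r^{-2k}$, choose a maximal $I$ on which some value $\tau$ has frequency at least $r^{-8|I|}$. Split off the members that agree with $\tau$ as a *piece* of $w$. Discard the final remainder.

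By maximality, each piece is 1-spread with core $\tau$. Its density lies between $r^{-2k-8|I|}$ and $r^{-10|I|}$, so $|I|\le k$. The total discarded density is at most $r^{-k}\le1/2$.

**Bob's tables.** Fix $b$. Consider a gate $w$, a set $I$ with $|I|\le k$, a value $\tau\in[N]^I$, and symbols $\sigma$ on $I$. Let $\mathcal T_b(w,\tau,\sigma)$ be the set of surviving tables $T$ such that $w$ rejects $(T,b)$ and $T(v,\tau_v)=\sigma(v)$ on $I$.

Starting from all tables, repeatedly delete any such nonempty set of density below $\eta$. This deletes density at most $r^{17k}\eta<1$. Afterwards, each of these sets is empty or has density at least $\eta$.

**The rectangles.** Let $\sigma_0$ assign symbols to part of the domain of $\tau$. Define $R(w,\tau,\sigma_0)$ as the set of pairs $(a,b)$ such that:

- for this $a$, the gate $w$ has a piece with core $\tau$;
- $\mathcal T_b(w,\tau,\sigma)\ne\emptyset$ for every extension $\sigma$ of $\sigma_0$ to the domain of $\tau$.

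These are at most $r^{17k}$ rectangles. Let $\Gamma$ be given by Lemma C.1.

**The descent.** Call a gate $w$ *live* if there are $\tau$ and $\sigma$ on a common set $I$ of size at most $k$, and a pair $(a,b)\in\Gamma^2$ consistent with $\sigma$, such that:

- some set $\mathcal P$ is 2-spread with core $\tau$ and, for this $a$, its members are accepted by $w$ and were not discarded before $w$;
- $\mathcal T_b(w,\tau,\sigma)$ is nonempty.

The output gate is live, as we see by taking $I=\emptyset$ and $a=b\in\Gamma$.

Suppose that an AND or OR gate $w$ is live. One of its children $w'$ accepts at least half of $\mathcal P$ and rejects at least half of $\mathcal T_b(w,\tau,\sigma)$. Apply Lemma C.2 to these two subsets to obtain $p$. This $p$ was not discarded at or before $w'$. It therefore lies in a piece of $w'$, with a core $\tau'$ on some set $I'$.

Let $\sigma_0$ be the restriction of $\sigma$ to $I\cap I'$. The full-range property gives $(a,b)\in R(w',\tau',\sigma_0)$. Apply Lemma C.1 repeatedly to extend $\sigma_0$ to $I'$, keeping a consistent pair in this rectangle and in $\Gamma^2$. By the definition of the rectangle, $w'$ is live.

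A constant gate cannot be live, so some input variable is live. Alice's condition for it fixes $p_v$, and also $p_u$ for a variable of type $P$. By spreadness, these vertices lie in $I$. Bob's condition therefore holds for the symbols $\sigma$ and the vector $b$.

For type $P$ this contradicts (C1). For type $D$ it contradicts (C2). For types $E$ and $Z$ it contradicts (C3) and (C4). This proves Part 2. ∎
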